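# Descent to Pareto Optimal Points from Almost Every Start in Nonsmooth Pseudoconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the simultaneous minimization of finitely many convex or, more generally, locally Lipschitz $f^\circ$-pseudoconvex functions on $\mathbb R^n$, accessible only through exact values and arbitrary subgradients. Existing descent methods for this problem guarantee weak Pareto optimality. We give a deterministic method that never increases any objective and whose iterates stop at a Pareto optimal point, converge to one, or tend to infinity. The last case cannot occur if the initial level set is bounded. The result holds for every starting point outside a Lebesgue null subset of the weakly Pareto optimal set. We also show that, already for two convex objectives, no method based on such evaluations can dispense with exceptional starting points or insist that every step decreases all the objectives strictly.

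**Keywords:** Cutting plane methods, Descent methods, Multiobjective optimization, Nonsmooth optimization, Pareto optimality

## 1 Introduction

A solution of a multiobjective problem is Pareto optimal if improving one objective necessarily impairs another. It is weakly Pareto optimal if the objectives cannot all be improved at once. The difference can be large. Every minimizer of a single objective is weakly Pareto optimal, however much the other objectives could still be improved at no cost.

Pareto optimal points can be obtained by scalarization, for instance by minimizing a sum with positive weights [15]. Some objectives may then become worse than they were at the start. Descent methods exclude this: each iterate is at least as good as all the earlier ones in every objective, so the computation can be interrupted at any time without loss.

The guarantees known for descent methods concern the weaker notion of optimality. For convex nonsmooth objectives, Wilppu, Karmitsa and Mäkelä proposed the multiple subgradient descent bundle method (MSGDB). Their main theorem [20, Theorem 3.5] states that its final point, or any accumulation point of its iterates, is weakly Pareto optimal; see also the journal version [17] and Section 4.1 below. Weak Pareto optimality is likewise the conclusion for the method of Kiwiel [13], for the multiobjective proximal bundle method under generalized convexity [14], and for the subgradient flow of [1]. Without convexity one obtains stationarity [9, 10]. Recent analyses for differentiable convex objectives also concern stationarity or weak Pareto optimality [12, 16], and Pareto optimality follows in [12] under strict convexity.

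The closest earlier result is due to Bonnel, Iusem and Svaiter [5]. Their proximal point method has an instance whose limit is Pareto optimal. The method presupposes, however, that subproblems can be solved over the level set $S(x)$ of points that are no worse than the iterate $x$ in any objective. If $x$ is weakly Pareto optimal, the inequalities defining $S(x)$ violate Slater's condition, and $S(x)$ may have empty interior. Its affine hull can be described by directions of constancy [4] or by facial reduction [6], but values and subgradients do not supply this information. Indeed, we show that it can be impossible to find a second point of $S(x)$.

In this paper we strengthen the conclusion of [20, Theorem 3.5] by means of a new method. For $f^\circ$-pseudoconvex objectives, which include all convex ones, we prove the following.

- No objective ever increases, and all of them decrease strictly as long as the iterate is not weakly Pareto optimal.
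- Unless the iterates tend to infinity, the method stops at a Pareto optimal point or the whole sequence converges to one.

These statements hold for every starting point that is not weakly Pareto optimal, and for almost every one that is (Theorems 3.2 and 3.5). To our knowledge, such a result has not been available for a descent method that uses only values and subgradients, even for smooth convex objectives. If the initial level set is bounded, we also obtain linear convergence of every objective in terms of iterations, and a bound on the evaluations needed for approximate weak Pareto optimality (Theorem 3.6).

The main new idea is to retreat slightly before accepting a point. After at most $n$ short uphill steps from a candidate, we reach a point whose level set has a known affine hull. The remaining tools are classical. We improve one objective at a time under bounds on the others [15], use the ellipsoid method with shallow cuts [11, 18], and force convergence by staying as close as possible to the starting point, as in [3].

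Section 2 contains the definitions and auxiliary results. The method is developed and analyzed in Section 3. Section 4 shows why its restrictions are needed, and Section 5 concludes the paper.

## 2 Preliminaries

We study the problem

$$\min\ \{f_1(x),\dots,f_m(x)\}\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where the functions $f_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous. We write $F=(f_1,\dots,f_m)$ and read vector inequalities componentwise. The closed Euclidean ball with center $x$ and radius $\rho$ is $B(x;\rho)$. The affine hull and the relative interior of a set are denoted by $\operatorname{aff}$ and $\operatorname{ri}$.

The *level set* of a point $x$ is

$$S(x)=\{y\in\mathbb R^n\mid F(y)\le F(x)\}.$$

The point $x$ is *Pareto optimal* if $F$ is constant on $S(x)$, and *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. These properties are equivalent to $\pi(x)=0$ and $\mu(x)=0$, respectively, where

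$$\pi(x)=\sup_{y\in S(x)}\max_i\,\{f_i(x)-f_i(y)\},\qquad \mu(x)=\sup_{y\in\mathbb R^n}\min_i\,\{f_i(x)-f_i(y)\}.$$

The function $\mu$ is the merit function of [19]. Clearly $0\le\mu\le\pi$.

We use the following facts about the Clarke subdifferential $\partial f$, which is the usual subdifferential when $f$ is convex.

**Theorem 2.1.** [7] *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is differentiable almost everywhere. The set $\partial f(x)$ is nonempty, and it is the convex hull of all limits of gradients $\nabla f(z)$ as $z\to x$. It contains $\nabla f(x)$ if this gradient exists, and it contains $0$ if $x$ is a local minimizer.*

A locally Lipschitz function $f$ is *$f^\circ$-pseudoconvex* [2], or briefly *pseudoconvex*, if for all $x$ and $y$

$$f(y)<f(x)\quad\Longrightarrow\quad \xi^T(y-x)<0\ \text{ for all }\xi\in\partial f(x). \tag{2}$$

Every convex function on $\mathbb R^n$ has this property. **Throughout the paper, the objectives in (1) are assumed to be pseudoconvex.**

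One *evaluation* at $x$ returns $F(x)$ and an arbitrary subgradient $\xi_i(x)\in\partial f_i(x)$ for each $i$. Evaluations and arithmetic are exact.

The next properties are known (cf. [2]). We include the short proof.

**Lemma 2.2.** *Let $f$ be pseudoconvex and $\xi\in\partial f(x)$. Then*

1. *the sets $\{y\mid f(y)\le c\}$ are convex;*
2. *$\xi^T(y-x)\ge0$ implies $f(y)\ge f(x)$;*
3. *$\xi^T(y-x)>0$ implies $f(y)>f(x)$.*

*Proof.* Suppose that a point $z$ between $y$ and $y'$ has a larger value than both. By (2), a subgradient at $z$ has a negative inner product with both $y-z$ and $y'-z$. This is impossible, which proves part 1. Part 2 follows directly from (2).

For part 3, let $f(y)\le f(x)$. We show that $\xi^T(y-x)\le0$. If $y$ is not a global minimizer, then $0\notin\partial f(y)$ by (2), so $y$ is not a local minimizer. Thus $y$ is a limit of points with values below $f(x)$, and we pass to the limit in (2). If $y$ is a global minimizer, then $\nabla f(z)^T(y-z)\le0$ at every point $z$ of differentiability, because either $\nabla f(z)=0$ or (2) applies. Theorem 2.1 then gives the claim. □

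The exceptional starting points will be controlled by the coarea formula. Here $\mathcal H^s$ denotes the $s$-dimensional Hausdorff measure.

**Theorem 2.3.** [8] *Let $\Phi:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz with $1\le p<n$, and let $Z\subset\mathbb R^n$ be a Borel set. Then*

$$\int_Z\sqrt{\det\big(D\Phi(x)D\Phi(x)^T\big)}\,dx=\int_{\mathbb R^p}\mathcal H^{n-p}\big(Z\cap\Phi^{-1}(c)\big)\,dc.$$

Finally, we need a form of the shallow cut estimate for ellipsoids [11, 18].

**Lemma 2.4.** *Let $E\subset\mathbb R^q$ be an ellipsoid with center $e$, let $v\in e+\frac1{2q}(E-e)$ and let $\xi\ne0$. Then $\{y\in E\mid\xi^T(y-v)\le0\}$ is contained in an explicitly computable ellipsoid of volume at most $\exp(-\frac1{32q})\operatorname{vol}E$.*

*Proof.* Put $\beta=1/(2q)$. After an affine change of variables, $E$ is the unit ball and the half-space is contained in $\{y_1\ge-\beta\}$. The points in question satisfy

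$$\|y\|^2-1+\beta(y_1+\beta)(y_1-1)\le0.$$

Completing the square with $\gamma=\beta(1-\beta)/(2+2\beta)$ gives

$$(1+\beta)(y_1-\gamma)^2+\sum_{l\ge2}y_l^2\le1+\tfrac54\beta^2.$$

The squared ratio of the volume of this ellipsoid to that of $E$ is $(1+\frac54\beta^2)^q/(1+\beta)$. Since $\beta\le\frac12$, its logarithm is at most $\frac58\beta-\frac34\beta=-\frac1{16q}$. □

## 3 Methods

The method maintains an iterate $x_k$ together with the affine hull of $S(x_k)$. Inside this affine hull the level set has positive volume, so cutting planes can be used there. We first explain how the affine hull is found, then how the objectives are decreased, and finally combine the two parts.

### 3.1 The affine hull of a level set

An evaluation at $x$ determines the polyhedral cone

$$C(x)=\{d\in\mathbb R^n\mid\xi_i(x)^Td\le0\ \text{ for all } i=1,\dots,m\}.$$

Parts 3 and 2 of Lemma 2.2 give, respectively,

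$$S(x)\subset x+C(x)\qquad\text{and}\qquad F(x-d)\ge F(x)\ \text{ for all }d\in C(x). \tag{3}$$

In particular, $\operatorname{aff}S(x)\subset x+\operatorname{span}C(x)$. At the starting point we need equality.

**Definition 3.1.** A point $x$ is *regular* if $\operatorname{aff}S(x)=x+\operatorname{span}C(x)$ for every choice of the subgradients $\xi_i(x)$.

**Theorem 3.2.** *The points that are not regular form a Lebesgue null set, and all of them are weakly Pareto optimal.*

*Proof.* If $x$ is not weakly Pareto optimal, then $S(x)$ has nonempty interior, so $x$ is regular. It remains to prove the first assertion.

Fix an index $i$ and a possibly empty set $J\subset\{1,\dots,m\}\setminus\{i\}$ with $p=|J|\le n$. Let $N_{i,J}$ be the set of points $x$ at which $F$ is differentiable, the gradients $\nabla f_j(x)$, $j\in J$, are linearly independent, and

$$\nabla f_i(x)+\sum_{j\in J}\lambda_j\nabla f_j(x)=0\quad\text{for some }\lambda_j>0. \tag{4}$$

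For $x\in N_{i,J}$ define

$$
\begin{aligned}
W(x)&=\{d\mid\nabla f_j(x)^Td=0\text{ for all }j\in J\},\\
D(x)&=\{y\mid f_j(y)\le f_j(x)\text{ for all }j\in J\cup\{i\}\}.
\end{aligned}
$$

The subspace $W(x)$ has dimension $n-p$, and the set $D(x)$ is convex. If $y\in D(x)$, then $\nabla f_j(x)^T(y-x)\le0$ for all $j\in J\cup\{i\}$ by Lemma 2.2. By (4), all these products vanish. Using Lemma 2.2 again, we obtain

$$D(x)\subset x+W(x),\qquad f_j\text{ is constant on }D(x)\text{ for all }j\in J\cup\{i\}. \tag{5}$$

Let $Z_{i,J}$ consist of those $x\in N_{i,J}$ that are not interior points of $D(x)$ relative to $x+W(x)$. This is a Borel set. Indeed, $N_{i,J}$ is Borel, and the orthogonal projector $\Pi(x)$ onto $W(x)$ is a Borel function on it. Moreover, $x$ is such an interior point exactly when, for some positive integer $s$, the points $x\pm\Pi(x)e_l/s$ belong to $D(x)$ for all coordinate vectors $e_l$.

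We claim that $Z_{i,J}$ is null. If $p=n$, it is empty. If $p=0$, it lies in the boundary of the convex set of minimizers of $f_i$, which is null.

Let $0<p<n$ and put $\Phi=(f_j)_{j\in J}$. Suppose that $x,x'\in N_{i,J}$ and $\Phi(x)=\Phi(x')$. We may assume that $f_i(x')\le f_i(x)$. Then $x'\in D(x)$, and (5) yields $D(x')=D(x)$. Thus all points $x$ of a nonempty fiber $N_{i,J}\cap\Phi^{-1}(c)$ have the same set $D=D(x)$, and they all belong to it.

If $\dim D<n-p$, then $\mathcal H^{n-p}(D)=0$. Otherwise $\operatorname{aff}D=x+W(x)$ for every $x$ in the fiber, and $Z_{i,J}\cap\Phi^{-1}(c)$ lies in the relative boundary of the convex set $D$. In both cases

$$\mathcal H^{n-p}\big(Z_{i,J}\cap\Phi^{-1}(c)\big)=0.$$

Since $D\Phi$ has full rank on $Z_{i,J}$, Theorem 2.3 proves the claim.

Now let $x$ be a point of differentiability of $F$ outside the finitely many sets $Z_{i,J}$. Almost every point is of this kind, and we show that $x$ is regular. Put

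$$G=\{d\mid\nabla f_i(x)^Td\le0\text{ for all }i\}.$$

If $d\in C(x)$, then $F(x-td)\ge F(x)$ for all $t>0$ by (3), and hence $d\in G$. So $C(x)\subset G$ for every choice of subgradients.

Take $d\in\operatorname{ri}G$ and an index $i$. If $\nabla f_i(x)^Td<0$, then $f_i(x+td)\le f_i(x)$ for small $t>0$. Otherwise the linear function defined by $\nabla f_i(x)$ attains its maximum over $G$ at a relative interior point, so it vanishes on $G$. By Farkas' lemma and Carathéodory's theorem, $-\nabla f_i(x)$ is a positive combination of linearly independent gradients $\nabla f_j(x)$, $j\in J$. Linear independence forces $i\notin J$, and thus $x\in N_{i,J}$. From (4) and $d\in G$ we get $d\in W(x)$. Since $x\notin Z_{i,J}$, we again have $f_i(x+td)\le f_i(x)$ for small $t>0$.

Consequently $x+td\in S(x)$ for small $t>0$. As $\operatorname{ri}G$ and $G$ have the same span,

$$x+\operatorname{span}C(x)\subset x+\operatorname{span}G\subset\operatorname{aff}S(x).\qquad\square$$

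Theorem 3.2 takes care of the starting point. It does not suffice for the later iterates, because a deterministic method may land in the null set. The following procedure avoids this by using the second relation in (3). Its input is an affine subspace $M$ and a simplex $T$ with $\operatorname{aff}T=M$. The linear subspace parallel to $M$ is denoted by $M-M$.

**Algorithm 1.** Retreat

**Step 1:** (*Initialization*) Let $y_0$ be the barycenter of $T$. Set $j=0$.

**Step 2:** (*Stopping criterion*) Evaluate at $y_j$ and set

$$C_j=C(y_j)\cap(M-M),\qquad V_j=\operatorname{span}\{y_l-y_0\mid 0\le l\le j\}.$$

If $C_j\subset V_j$, return $x^+=y_j$ and $M^+=y_0+V_j$.

**Step 3:** (*Uphill step*) Choose $d\in C_j\setminus V_j$ so short that $y_{j+1}=y_j-d\in\operatorname{ri}T$. Increase $j$ by one and go to Step 2.

The test in Step 2 and the choice of $d$ require no further evaluations. It suffices to examine the linear systems $d\in C_j$, $b^Td=\pm1$, where $b$ runs through a basis of $V_j^\perp$, and to rescale a solution.

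**Lemma 3.3.** *Suppose that $T\subset S(z)\subset M$ for some point $z$. Then Algorithm 1 stops after at most $\dim M+1$ evaluations, and*

$$x^+\in\operatorname{ri}T,\qquad M^+=\operatorname{aff}S(x^+).$$

*Proof.* Every uphill step increases the dimension of $V_j\subset M-M$ by one. Hence the algorithm stops with some $j\le\dim M$, and $y_j\in\operatorname{ri}T$ by construction.

By (3),

$$F(y_0)\le F(y_1)\le\dots\le F(y_j).$$

Thus $S(y_j)$ contains $y_0,\dots,y_j$, which gives $M^+\subset\operatorname{aff}S(y_j)$.

Conversely, $y_j\in S(z)$ implies $S(y_j)\subset S(z)\subset M$. Together with (3) and the stopping criterion, this gives $S(y_j)\subset y_j+C_j\subset y_j+V_j=M^+$. □

### 3.2 Decreasing one objective

The retreat needs room, so the descent phase must produce a whole simplex of good points. We introduce the auxiliary convex function

$$f_{m+1}(y)=\|y-x_1\|,$$

where $x_1$ is the starting point. It is not a component of $F$.

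Let $M$ be an affine subspace of dimension $q\ge1$. Given levels $c_1,\dots,c_{m+1}$, consider the compact convex set

$$K=\{y\in M\mid f_j(y)\le c_j\ \text{ for all } j=1,\dots,m+1\}. \tag{6}$$

For a compact set $A\subset M$, let $r(A)$ be the radius of a $q$-dimensional ball with the same $q$-dimensional volume as $A$.

An ellipsoid $E\subset M$ is stored as an affine image of the unit ball of $\mathbb R^q$. Let $T(E)$ be the image, under the same map, of the simplex with vertices $0,e_1/(2q),\dots,e_q/(2q)$. This simplex has volume $(2q)^{-q}/q!\ge(2q^2)^{-q}$, and the unit ball has volume at most $2^q$. Hence

$$r(T(E))\ge\frac{r(E)}{4q^2}. \tag{7}$$

The next procedure takes $M$, the levels, an index $i\in\{1,\dots,m+1\}$ and a tolerance $\theta\in(0,1)$ as its input.

**Algorithm 2.** Decreasing the function $f_i$

**Step 1:** (*Initialization*) Set $E=M\cap B(x_1;c_{m+1})$.

**Step 2:** (*Trial simplex*) Evaluate at the vertices of $T(E)$.

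- **Step A:** (*Null step*) If $f_j(v)>c_j$ for some vertex $v$ and some $j$, let $\xi$ be a subgradient of $f_j$ at $v$.
- **Step B:** (*Recording step*) Otherwise record $T(E)$. Let $v$ be a vertex with the largest value of $f_i$, and let $\xi$ be a subgradient of $f_i$ at $v$. If $\xi\perp M-M$, go to Step 5.

**Step 3:** (*Update*) Using Lemma 2.4 in $M$, replace $E$ by an ellipsoid containing $\{y\in E\mid\xi^T(y-v)\le0\}$.

**Step 4:** (*Stopping criterion*) If a simplex has been recorded and the first recorded simplex $T'$ satisfies $r(E)<\theta\,r(T')$, go to Step 5. Otherwise go to Step 2.

**Step 5:** (*Output*) Return a recorded simplex $T$ for which $\max_Tf_i$ is smallest.

By Lemma 2.2, the maximum of $f_i$ over a simplex is attained at a vertex. Thus the values needed in Step 5 are known. We call one execution of Step 2 a *round*. It costs $q+1$ evaluations.

**Lemma 3.4.** *If $r(K)>0$, then Algorithm 2 stops after at most*

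$$1+32q^2\ln\frac{4q^2c_{m+1}}{\theta\,r(K)} \tag{8}$$

*rounds. It returns a simplex $T\subset K$ with $r(T)\ge\theta\,r(K)/(16q^4)$. Moreover, for every $w\in K$ there is $y\in K$ such that*

$$\|y-w\|\le\theta\operatorname{diam}K\qquad\text{and}\qquad\max_Tf_i\le f_i(y). \tag{9}$$

*Proof.* In a null step, (2) gives $\xi^T(y-v)<0$ for every $y\in K$. Hence $\xi$ is not orthogonal to $M-M$, and the cut removes no point of $K$. In a recording step, $T(E)\subset K$ by convexity. Every point $y$ violating the corresponding cut satisfies $f_i(y)\ge f_i(v)=\max_{T(E)}f_i$.

It follows that $K\subset E$ at the beginning of each round up to and including the first recording step. By (7), the first recorded simplex satisfies $r(T')\ge r(K)/(4q^2)$. In view of Step 4, every round therefore begins with

$$r(E)\ge\frac{\theta\,r(K)}{4q^2}. \tag{10}$$

Initially $r(E)\le c_{m+1}$, and every update multiplies $r(E)$ by at most $\exp(-1/(32q^2))$. This proves (8). The bound on $r(T)$ follows from (7) and (10).

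If the algorithm stops because $\xi\perp M-M$, then $v$ minimizes $f_i$ on $M$ by Lemma 2.2, and (9) holds with $y=w$.

Otherwise consider the set $K'=w+\theta(K-w)\subset K$. For the final ellipsoid we have

$$r(K')=\theta\,r(K)\ge\theta\,r(T')>r(E).$$

Thus some $y\in K'$ lies outside $E$. This point violates one of the cuts, and that cut must come from a recording step. Hence $y$ satisfies (9). □

### 3.3 The descent method

In each iteration the functions $f_1,\dots,f_{m+1}$ are decreased in turn, and the retreat is then carried out in the last simplex. Values of different objectives are never added or compared, so no weights are needed.

**Algorithm 3.** Descent method with retreat

**Step 1:** (*Initialization*) Select $x_1$ and evaluate at it. Set $M_1=x_1+\operatorname{span}C(x_1)$ and $k=1$.

**Step 2:** (*Stopping criterion*) If $\dim M_k=0$, stop.

**Step 3:** (*Descent*) Set $c_i=f_i(x_k)$ for $i=1,\dots,m$, and set $c_{m+1}=2^k$. For $i=1,\dots,m+1$ in this order, do the following.

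- **Step A:** Apply Algorithm 2 to $f_i$ with the subspace $M_k$, the current levels and $\theta=4^{-k}$. Denote its output by $T_i$.
- **Step B:** Replace $c_i$ by $\max_{T_i}f_i$.

**Step 4:** (*Retreat*) Apply Algorithm 1 to $M_k$ and $T_{m+1}$. Denote its output by $x_{k+1}$ and $M_{k+1}$. Increase $k$ by one and go to Step 2.

We can now prove the main result. By Theorem 3.2, its assumption on $x_1$ holds almost everywhere, and at every point that is not weakly Pareto optimal.

**Theorem 3.5.** *Let the objectives of the problem (1) be pseudoconvex, and let $x_1$ be regular. Then Algorithm 3 has the following properties for any choice of subgradients.*

1. *Every iteration uses finitely many evaluations, and $F(x_{k+1})\le F(x_k)$. The inequality is strict for every objective that is not constant on $S(x_k)$. In particular, $F(x_{k+1})<F(x_k)$ if $x_k$ is not weakly Pareto optimal.*
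2. *If the algorithm stops, its last iterate is Pareto optimal.*
3. *If it does not stop, put $\Omega=\bigcap_kS(x_k)$. If $\Omega=\emptyset$, then $\|x_k\|\to\infty$. If $\Omega\ne\emptyset$, then the whole sequence $\{x_k\}$ converges to a Pareto optimal point. The latter case occurs whenever $S(x_1)$ is bounded or $\{x_k\}$ has an accumulation point.*

*Proof.* We first show by induction that

$$M_k=\operatorname{aff}S(x_k)\qquad\text{and}\qquad\|x_k-x_1\|\le2^{k-1}. \tag{11}$$

For $k=1$ this follows from regularity. Assume (11) and $\dim M_k\ge1$. Let $K_i$ be the set (6) at the beginning of the $i$th call of Algorithm 2 in iteration $k$. Then

$$K_1=S(x_k)\cap B(x_1;2^k).$$

The convex set $S(x_k)$ has full dimension in $M_k$, and its point $x_k$ lies in the interior of the ball. Therefore $r(K_1)>0$.

If $r(K_i)>0$, then by Lemma 3.4 the $i$th call terminates with $T_i\subset K_i$ and $r(T_i)>0$. For $i\le m$, the update of $c_i$ gives

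$$T_i\subset K_{i+1}\subset K_i. \tag{12}$$

Hence all $m+1$ calls terminate, and $T_{m+1}\subset S(x_k)$ is a simplex of full dimension in $M_k$. Lemma 3.3 now yields $M_{k+1}=\operatorname{aff}S(x_{k+1})$ and $x_{k+1}\in\operatorname{ri}T_{m+1}\subset K_1$. This proves (11) for $k+1$. It also shows that the iteration is finite and that $F(x_{k+1})\le F(x_k)$.

Suppose that $f_i(w)<f_i(x_k)$ for some $w\in S(x_k)$, but $f_i(x_{k+1})=f_i(x_k)$. By (2), every $\xi\in\partial f_i(x_{k+1})$ satisfies $\xi^T(x_{k+1}-w)>0$. Lemma 2.2 then gives

$$f_i\big(x_{k+1}+t(x_{k+1}-w)\big)>f_i(x_k)\quad\text{for all }t>0.$$

For small $t$, however, this point belongs to $T_{m+1}\subset S(x_k)$. The contradiction proves part 1.

If the algorithm stops at $x_k$, then $S(x_k)=\{x_k\}$ by (11). This proves part 2.

For part 3, take any $w\in S(x_{k+1})\cap B(x_1;2^k)$. We have $w\in M_k$, $F(w)\le F(x_{k+1})$ and $x_{k+1}\in K_{m+1}$. The level of $f_{m+1}$ in the definition of $K_{m+1}$ is still $2^k$. Therefore $w\in K_{m+1}$, and by (12) the point $w$ belongs to every $K_i$.

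Furthermore, $f_i(x_{k+1})\le\max_{T_i}f_i$ for all $i$. For $i\le m$ this follows from $x_{k+1}\in K_{m+1}$, and for $i=m+1$ from $x_{k+1}\in T_{m+1}$. By (9), for each $i=1,\dots,m+1$ there is a point $y\in K_1$ with

$$\|y-w\|\le4^{-k}\operatorname{diam}K_1\le2^{1-k}\qquad\text{and}\qquad f_i(x_{k+1})\le f_i(y). \tag{13}$$

A fixed $w\in\Omega$ lies in $B(x_1;2^k)$ for all large $k$. Thus (13) and the continuity of $f_i$ at $w$ imply

$$\limsup_{k\to\infty}f_i(x_k)\le f_i(w)\quad\text{for all }w\in\Omega\text{ and }i=1,\dots,m+1. \tag{14}$$

The sets $S(x_k)$ are closed, convex and nested. Hence $\Omega$ is closed and convex, and it contains every accumulation point of $\{x_k\}$. If $\Omega$ is empty, it follows that $\|x_k\|\to\infty$. This is impossible when $S(x_1)$ is bounded.

Let $\Omega\ne\emptyset$, and let $x^*$ be its unique point nearest to $x_1$. Inequality (14) with $i=m+1$ and $w=x^*$ gives

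$$\limsup_{k\to\infty}\|x_k-x_1\|\le\|x^*-x_1\|.$$

So the sequence is bounded and $x^*$ is its only accumulation point. That is, $x_k\to x^*$.

Finally, let $w\in S(x^*)$. Then $w\in\Omega$, and (14) for $i=1,\dots,m$ gives $F(x^*)\le F(w)$. Hence $F(w)=F(x^*)$, and $x^*$ is Pareto optimal. □

If $x_1$ is not regular, the first iteration may consist of infinitely many null steps. In that case $x_1$ is already weakly Pareto optimal by Theorem 3.2. Thus the weaker conclusion of [20] is not lost at the exceptional points.

For bounded level sets the estimates above also give rates. The algorithm does not need to know the constants in them.

**Theorem 3.6.** *In addition to the assumptions of Theorem 3.5, let $S(x_1)\subset B(x_1;R)$, and let all the objectives be Lipschitz continuous on $S(x_1)$ with a constant $L$, where $R,L>0$.*

1. *After every iteration $k$ with $2^k\ge R$ we have $\pi(x_{k+1})\le2LR\,4^{-k}$. In particular, the limit or last iterate $x^*$ satisfies*
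$$0\le f_i(x_{k+1})-f_i(x^*)\le2LR\,4^{-k}\quad\text{for all }i=1,\dots,m.$$
2. *Let $\varepsilon>0$ and $\ell=\log_2\big(2n(1+R)(1+L/\varepsilon)\big)$. An iterate with $\mu(x_k)\le\varepsilon$ is reached within $O(m^2n^3\ell^2)$ evaluations, where the implied constant is absolute.*

*Proof.* If $2^k\ge R$, then (13) applies to every $w\in S(x_{k+1})$. Since $K_1\subset S(x_1)$ has diameter at most $2R$, we obtain $f_i(x_{k+1})-f_i(w)\le2LR\,4^{-k}$. As $x^*\in S(x_{k+1})$, part 1 follows.

For part 2, consider an iteration $k$ with $\mu(x_k)>\varepsilon$. Part 1 and $\mu\le\pi$ imply that $k<\ell+1$.

Choose $w$ with $f_i(w)<f_i(x_k)-\varepsilon$ for all $i\le m$. At every boundary point $z$ of $S(x_k)$ we have $f_i(z)=f_i(x_k)$ for some $i\le m$, and so $\|z-w\|>\varepsilon/L$. Thus $B(w;\varepsilon/L)\subset S(x_k)$ and $\dim M_k=n$.

Put $t=\min\{1,2^k/(4R)\}$. By (11), the set $x_k+t(S(x_k)-x_k)$ is contained in $K_1$. Hence $r(K_1)\ge t\varepsilon/L$. Lemma 3.4 and (12) give

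$$r(K_i)\ge(16n^44^k)^{-m}\,r(K_1)\quad\text{for all }i=1,\dots,m+1.$$

By (8), each call of Algorithm 2 takes at most

$$1+32n^2\Big((m+1)\ln(16n^44^k)+\ln\frac{L\max\{2^k,4R\}}{\varepsilon}\Big)=O(mn^2\ell)$$

rounds. There are $m+1$ calls, a round costs $n+1$ evaluations, and the retreat costs at most $n+1$ more. The iteration therefore uses $O(m^2n^3\ell)$ evaluations. There are fewer than $\ell+1$ such iterations. □

## 4 Examples and limitations

We first illustrate why common descent directions do not suffice. We then show that the exceptional starting points and the non-strict steps in Theorem 3.5 cannot be avoided.

### 4.1 Common descent directions

Consider the convex objectives

$$f_1(s,t)=\max\{-s,0\}+t,\qquad f_2(s,t)=\max\{-s,0\}-t,\qquad f_3(s,t)=(s-1)^2$$

on $\mathbb R^2$. The weakly Pareto optimal set is the half-plane $s\ge0$, whereas the Pareto optimal set is the line $s=1$. In particular, the weakly Pareto optimal points that are not Pareto optimal can have positive measure.

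At every point with $s\ge0$, the level set lies in a line $t=\text{const}$, and no direction decreases all three objectives. A descent sequence that starts at $(-1,0)$ and converges to a Pareto optimal point must enter this half-plane after finitely many steps. From then on it must stay in one such line. So level sets with empty interior cannot be avoided, even if the starting point is not weakly Pareto optimal.

Nonsmoothness causes a separate difficulty. The proof of [20, Theorem 3.5] relies on [20, Theorem 3.4]. According to that theorem, if each $-\xi_i$ is a descent direction for $f_i$, then the negative of the shortest vector in $\operatorname{conv}\{\xi_i\}$ is zero or a common descent direction. This is not true as stated. For $f_1(s,t)=s+2|t|$ and $f_2(s,t)=t$, the subgradients $\xi_1=(1,0)$ and $\xi_2=(0,1)$ at the origin satisfy the hypothesis, but $f_1$ increases along $-(\frac12,\frac12)$. The journal version [17] treats the combined direction only as a candidate. Our proofs use no result from either paper.

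### 4.2 Impossibility results

By a *method* we mean a rule that generates evaluation points and iterates one after another, each as a function of $x_1$ and the finitely many answers received so far. It may also depend measurably on a random seed.

A method is *monotone* if always $F(x_{k+1})\le F(x_k)$. It is *strictly monotone* if $F(x_{k+1})<F(x_k)$ whenever $x_{k+1}\ne x_k$. A run *succeeds* if its last iterate, or some accumulation point of its iterates, is Pareto optimal.

**Theorem 4.1.**

1. *For every monotone method there are two convex objectives on $\mathbb R^2$, a choice of subgradients, and a starting point with a bounded level set, such that the method succeeds with probability zero.*
2. *For every strictly monotone method the same is true with two convex objectives on $\mathbb R$ and a starting point that is not weakly Pareto optimal.*

*Proof.* For an irrational $a\in(0,1)$ and $j\ge1$, let $I_j$ be the closed dyadic interval of length $2^{-j}$ containing $a$. In part 1 put

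$$P_j=\operatorname{conv}\big(\{0\}\cup(\{1\}\times I_j)\big)\subset\mathbb R^2,$$

and in part 2 put $P_j=I_j\subset\mathbb R$. The intersection $P=\bigcap_jP_j$ is the segment from $0$ to $(1,a)$ in part 1, and the set $\{a\}$ in part 2. The function

$$g_a(x)=\sup_{j\ge1}2^{-j}\operatorname{dist}(x,P_j)$$

is finite, convex and coercive, and it vanishes exactly on $P$.

If $x\notin P$, the supremum is positive and its terms tend to zero, so it is attained. As the subgradient at $x$ we choose the gradient of the first maximizing term. On $P$ we choose the subgradient $0$. We take $f_1=g_a$. The second objective, specified below, does not depend on $a$.

Call a point *revealing* for $a$ if it belongs to $P\setminus\{0\}$. A point is revealing for at most one $a$. For a fixed $x$, consider the answers to an evaluation at $x$ as $a$ ranges over the parameters for which $x$ is not revealing. These answers form a countable set, because there are only countably many dyadic intervals.

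Fix the seed. By induction on the number of evaluations, the points that the method can generate without first evaluating at a revealing point lie in a countable set independent of $a$. The first revealing point generated in any run belongs to this set. Hence, for all but countably many $a$, the method never generates a revealing point. By Fubini's theorem there is an $a$ for which this holds with probability one. We fix such an $a$.

For part 1, take $f_2(s,t)=-s$ and $x_1=0$. Then $S(x_1)=P$. Almost surely, all the iterates of a monotone method therefore equal $0$. This point is not Pareto optimal, since $F(1,a)=(0,-1)$ and $F(0)=(0,0)$.

For part 2, take $f_2(x)=\max\{-x,0\}$ and $x_1=-1$. The only Pareto optimal point is $a$, and $F(a)<F(x_1)$. If all the iterates are negative, then $a$ is not an accumulation point. If some iterate is nonnegative, then $f_2$ cannot decrease further, so a strictly monotone method stays there. Almost surely this iterate differs from $a$. □

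## 5 Conclusions

We have shown that descent in all the objectives is compatible with convergence to a Pareto optimal point when only values and subgradients are available. The result holds for pseudoconvex objectives and for all starting points outside a null subset of the weakly Pareto optimal set, provided that the iterates do not tend to infinity. It rests on a retreat of at most $n$ steps, which keeps the affine hull of the current level set known. No method can avoid exceptional starting points or steps in which some objectives stay constant.

The contribution is theoretical. The method relies on exact arithmetic, and we have not tested it numerically. Our bound on the total number of evaluations concerns the weak gap $\mu$. The Pareto gap $\pi$ decreases linearly in terms of iterations on bounded level sets, and every iteration is finite, but the cost of an iteration depends on the volume of the current level set in its affine hull. We do not know whether a descent method can drive $\pi$ to zero at a rate, in terms of evaluations, that depends only on $n$, $m$, $L$, $R$ and a positive lower bound on $\mu(x_1)$.
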